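# The Sample Complexity of Training Boltzmann Machines without Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

A Boltzmann machine predicts many labels at once by maximizing a score, and standard training methods solve this hard maximization repeatedly. Large margin Boltzmann machines train on single-label constraints instead, and leave inference for test time. We determine how much data such a strategy costs. Our lower bounds cover every polynomial-time learner, with any efficiently computable score and with exact maximization granted at test time. For machines with $K$ labels and degree $d$, reaching error $\epsilon$ takes $K^{1-o(1)}2^d/\epsilon$ examples when the graph is known. When it is unknown, constant error takes $K^{d\pm O(1)}$ examples. A lookup table attains both rates, whereas $O(Kd\log K/\epsilon)$ examples suffice with unlimited computation. Assuming one-way functions, the lower bounds hold even when every unit is observed and the target has a single local optimum, which greedy search finds in polynomial time. Assuming only $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, they hold as soon as the couplings may exceed the margin by any fixed factor. Finally, we show that hidden variables remove the gap: an explicit machine, written down without any optimization, generalizes as well as an exactly trained structural SVM.

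## 1 Introduction

Boltzmann machines [Hinton and Sejnowski, 1983] are among the oldest models of interacting binary variables, and their conditional form is a basic tool of structured prediction. They can be trained from few examples by the structured perceptron [Collins, 2002] or by *structural support vector machines* (SSVMs) [Taskar *et al.*, 2004; Tsochantaridis *et al.*, 2004]. Both methods call an NP-hard inference routine, and their guarantees can fail when that routine is approximate [Kulesza and Pereira, 2007].

A long line of work therefore removes inference from training. It includes *pseudolikelihood* [Besag, 1975], *piecewise training* [Sutton and McCallum, 2005] and *pseudo-max* learning [Sontag *et al.*, 2010]. The *large margin Boltzmann machine* (LMBM) of Miao and Rao [2009] adds a further idea: it predicts by minimizing its local training loss, so that the objective used at test time need not be the energy. Miao and Rao bound the error in terms of a threshold $T$ that separates wrong labelings from the right one, and argue that the sample complexity is as low as that of an SSVM. They can guarantee $T>0$ only when the couplings of each label sum to less than the margin. It has remained unclear whether a better training rule or test-time objective could handle stronger couplings. They also ask whether hidden variables would help.

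Known hardness results do not settle these questions. Sontag *et al.* [2010] show that deciding whether a sample is separable is NP-hard, which does not constrain a learner that changes the score. Schapire [1990] shows that efficiently learnable predictors have small circuits, which does not apply when inference is free at test time. Trade-offs between data and computation are known for binary classification, under cryptographic assumptions [Decatur *et al.*, 1999], average-case assumptions [Daniely *et al.*, 2013] and exponential hardness of NP [Blanc *et al.*, 2025].

This paper determines the sample complexity of inference-free training. Its contributions are as follows. (1) We prove that no efficient learner does substantially better than memorizing local patterns, at a cost exponential in the degree (Theorems 4.1 and 4.4). (2) We construct *self-erasing* machines, which show that this remains true when inference in the target is easy (Theorem 3.2). (3) We show that the coupling condition of Miao and Rao is the exact boundary of this phenomenon, under a worst-case assumption that is also necessary. (4) If inference is also forbidden at test time, we show that machines with a single local optimum cannot be learned even at constant degree (Theorem 4.5). (5) We show that hidden variables restore the guarantee of the SSVM, with no threshold and no condition on the couplings (Theorem 5.3).

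## 2 Boltzmann Machines and Inference-Free Learners

**Definition 2.1.** A conditional pairwise *Boltzmann machine* has labels $\mathbf y\in\{-1,1\}^K$, at most $K$ inputs $x_r\in\{-1,1\}$, weights $\mathbf w=(W,U,b)$ with $W$ symmetric, and score
$$F(\mathbf x,\mathbf y)=\sum_{i<j}W_{ij}y_iy_j+\sum_{i,r}U_{ir}y_ix_r+\sum_i b_iy_i .$$
It is a machine *on a graph* $G$ if all pairs with nonzero weight are edges of $G$. The *degree* is the largest number of neighbors of a label, counting both labels and inputs. The *coupling* is $\max_i\sum_{j\ne i}|W_{ij}|$.

Let $\mathbf y^i$ be $\mathbf y$ with label $i$ flipped. We scale the required margin to 1, so the local margins and the LMBM loss are
$$\mu_i(\mathbf x,\mathbf y)=\tfrac12\big(F(\mathbf x,\mathbf y)-F(\mathbf x,\mathbf y^i)\big),\qquad L(\mathbf x,\mathbf y)=\sum_i[1-\mu_i(\mathbf x,\mathbf y)]_+ .$$

**Definition 2.2.** A *task* is a distribution over pairs $(\mathbf x,\mathbf y)$. A machine *realizes* it with *threshold* $T>0$ if, for every $(\mathbf x,\mathbf y)$ in the support and every $\mathbf y'\neq\mathbf y$,
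$$L(\mathbf x,\mathbf y)=0,\qquad L(\mathbf x,\mathbf y')\ge T,\qquad F(\mathbf x,\mathbf y)\ge F(\mathbf x,\mathbf y')+T .$$
A machine is *unimodal* on the task if its weights are integers and every such $\mathbf y'$ has a single flip that strictly increases $F(\mathbf x,\cdot)$.

**Remark 2.3.** A unimodal machine realizes its task with $T=2$. Greedy flipping reaches the correct labeling from any start in at most $\|\mathbf w\|_1$ steps.

*Proof.* No $\mathbf y'\ne\mathbf y$ is a maximizer, so $\mathbf y$ is the only one. Score differences are even integers. Hence the score gap is at least 2, all margins at $\mathbf y$ are at least 1, and every $\mathbf y'$ has a margin of at most $-1$. Each improving flip gains at least 2, and $|F|\le\|\mathbf w\|_1$. □

**Definition 2.4.** An *inference-free learner* of size $s$ is a Boolean circuit with at most $s$ gates and inputs. It reads $N$ training examples, random bits and a pair $(\mathbf x,\mathbf y)$, and outputs an integer $S(\mathbf x,\mathbf y)$.

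With the sample and random bits fixed, its prediction is the exact solution of the following problem, whose cost is not counted.

**Optimization Problem 2.5.**
$$\hat{\mathbf y}=\arg\max_{\mathbf y}S(\mathbf x,\mathbf y),\quad\text{with ties broken lexicographically.}$$

The *accuracy* is $\Pr(\hat{\mathbf y}=\mathbf y)$ over the sample, the random bits and an independent test example. The *error* is one minus the accuracy.

### 2.1 Relationship to Other Learning Methods

Definition 2.4 covers any polynomial-time training algorithm that outputs a polynomial-time score. The LMBM is the case $S=-L$. Pseudolikelihood, pseudo-max and SSVMs trained with relaxations take $S=F$. Scores computed by neural networks are covered too.

If a machine of coupling less than 1 realizes a task, then $y_i(\sum_rU_{ir}x_r+b_i)>0$ on the support. So $K$ separate linear classifiers learn the task from polynomially many examples, whatever the degree. This is the regime in which Miao and Rao's threshold is positive. We study two classes outside it:

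- $\mathcal U$ consists of the tasks that have a unimodal machine with $\|\mathbf w\|_1\le K^{13}$.
- $\mathcal W_\beta$, for fixed $0<\beta\le1$, consists of the tasks realized with threshold $K^{-8}$ by a machine with weights in $[-2,2]$ and coupling at most $1+\beta$.

The graph and degree of a task are those of this machine. With exact inference, the perceptron learns both classes from $K^{O(1)}/\epsilon$ examples, with an exponent independent of the degree $d$. With unlimited computation, $O(Kd\log K/\epsilon)$ examples suffice for $\mathcal U$, because there are only $\exp(O(Kd\log K))$ candidate machines.

## 3 Self-Erasing Boltzmann Machines

A learner sees every unit of the machine, so a secret computation cannot simply be stored in the labels. We build a machine that computes its answer privately, checks the answer publicly, and then erases the private work.

In this section units take values in $\{0,1\}$ unless stated otherwise, and we minimize an energy $E$. If $E$ is quadratic with integer coefficients, then $F=-4E$ has integer weights in $\pm1$ variables. Terms without labels are dropped. We write $a\oplus b=a+b-2ab$.

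Circuits read the input $\mathbf x$ and possibly a *witness* $\mathbf v$. Their gates have two arguments and arbitrary truth tables, and are listed in topological order. At a constant-factor cost in size, each gate and each witness bit is read at most twice.

The *register* of a circuit with $t$ gates has a unit $z_{g,\alpha}$ for each gate $g$ and each $\alpha\in\{0,1\}^2$. When on, this unit claims that $g$ reads the pattern $\alpha$. A *conflict* is any of the following:

- two units of the same gate are on;
- $z_{g,\alpha}$ and $z_{g',\alpha'}$ are on, $g$ feeds $g'$, and $\alpha'$ disagrees with the output of $g$ on $\alpha$;
- $z_{g,\alpha}$ is on and $\alpha$ disagrees with a bit of $\mathbf x$ or $\mathbf v$ read by $g$.

Each conflict is a product of two literals. With $n_g=\sum_\alpha z_{g,\alpha}$, the *gap penalty* is $\sum_{g<t}(t-g)\,n_{g+1}(1-n_g)$.

**Lemma 3.1.** *(a) If there is a conflict, switching off some unit lowers the number of conflicts. (b) If there is none and the gap penalty is nonzero, switching off some unit lowers the penalty and creates no conflict. (c) If both vanish, the units that are on record a prefix of the true computation.*

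*Proof.* Every conflict contains a register unit, and register units occur in conflicts only positively. This gives (a). Without conflicts, $n_g\in\{0,1\}$. If $n_g=0$ and $n_{g+1}=1$, clearing gate $g+1$ removes $t-g$ from the penalty and adds at most $t-g-1$. This gives (b). In (c) the occupied gates form a prefix, and their claims are true by induction. □

Let $V(\mathbf x,\mathbf v)$ be a circuit with one output, the *verifier*. Let $C$ be a clause with $\ell$ literals on distinct bits of $\mathbf v$. Let $P(\mathbf x)$ be a circuit that outputs a witness, the *solver*. Call $\mathbf v$ *valid* for $\mathbf x$ if $V(\mathbf x,\mathbf v)=1$ and $\mathbf v$ satisfies $C$.

**Theorem 3.2.** *There is a machine with $K_0=O(|V|+|P|)$ labels, degree at most $\max(60,\ell+6)$ and integer weights with $\|\mathbf w\|_1=O(K_0^{12})$, with the following property. Whenever $\mathbf v^*=P(\mathbf x)$ is the only valid witness for $\mathbf x$, every labeling except one, $Y(\mathbf x,\mathbf v^*)$, has a strictly improving flip.*

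*The labeling $Y(\mathbf x,\mathbf v)$ is defined for every $\mathbf v$, contains $\mathbf v$, and is computable in polynomial time from $\mathbf x$, $\mathbf v$, $V$ and the size of $P$. The graph does not depend on the truth tables in $P$ or on the signs in $C$.*

*Proof.* Let $V$ have $t$ gates, the last being its output. Assume that the outputs of $P$ are distinct gates. Append to $P$ a *check gate* for each witness bit, which copies the corresponding output. Then append *timer gates* $\tau_1,\dots,\tau_t$, which read a bit of $\mathbf x$ and whose outputs are unused. Let $t'$ be the size of the extended circuit.

The labels are $\mathbf v$, a *public* register for $V$, a *private* register for the extended solver, and flags $a_0,\dots,a_{t'}$. We add one more kind of conflict: a unit of the $i$-th check gate is on and claims an output different from $v_i$. Lemma 3.1 is unaffected.

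Write $n_g$ and $n'_g$ for the public and private occupancies. Let $o$ be the sum of the units that claim output 1 at the last gate of $V$. Let $p_i$ be the same sum at the $i$-th output gate of $P$. Let $\chi_C$ count the true literals of $C$. Define
$$\begin{aligned}
E_1&=\text{the number of conflicts},\\
E_2&=\text{the sum of the two gap penalties},\\
E_3&=a_0\,\theta,\qquad\text{where }\theta=1+2\ell(1-o)-2\chi_C,\\
E_4&=\textstyle\sum_{g=1}^{t'}(t'+1-g)\,(a_g\oplus a_{g-1}),\\
E_5&=\textstyle\sum_{g=1}^{t'}(2a_g-1)\,n'_g,\\
E_6&=\textstyle\sum_i(v_i\oplus p_i)+\sum_{g=1}^{t}(1-2n'_{\tau_g})\,n_g .
\end{aligned}$$
Each term is quadratic with integer coefficients, whose absolute values sum to at most an integer $A=O(K_0^2)$. Put $\Lambda=2A+1$ and $E=\sum_{r=1}^6\Lambda^{6-r}E_r$. A flip that preserves $E_1,\dots,E_{r-1}$ and lowers $E_r$ also lowers $E$, since the later terms change by at most $\Lambda^{6-r}-1$ in total.

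Let $Y(\mathbf x,\mathbf v)$ consist of $\mathbf v$, the complete public computation, all flags on, and an empty private register. We find an improving flip at every labeling other than $Y(\mathbf x,\mathbf v^*)$.

If $E_1$ or $E_2$ is nonzero, Lemma 3.1 provides one. So assume that both registers hold true prefixes. Then $\theta$ is odd, and $\theta<0$ exactly when $o=1$ and $\chi_C\ge1$. This happens exactly when the public register is complete and $\mathbf v=\mathbf v^*$.

If $a_0\neq\mathbf 1(\theta<0)$, flipping $a_0$ lowers $E_3$. Otherwise, if $a_g\ne a_{g-1}$ for some $g\ge 1$, flipping $a_g$ lowers $E_4$. So assume that every flag equals $\mathbf 1(\theta<0)$. Four cases remain. In the last three, $a_0=0$, so $E_3$ stays zero.

1. *The flags are on.* Then $\mathbf v=\mathbf v^*$ and the public register is complete. If the private register is empty, the labeling is $Y(\mathbf x,\mathbf v^*)$. Otherwise, clearing its last occupied gate lowers $E_5$.
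2. *The flags are off, and the private prefix can be extended without conflict.* Extending it lowers $E_5$.
3. *The flags are off, and the private prefix is incomplete but cannot be extended.* Its next gate is then a check gate $i$ with $v_i\ne v_i^*=p_i$, and all timers are empty. If the public register is not empty, clearing its last occupied gate lowers $E_6$. If it is empty, flipping $v_i$ creates no conflict and lowers $E_6$.
4. *The flags are off, and the private register is complete.* The check gates force $\mathbf v=\mathbf v^*$, and all timers are occupied. Since $\theta>0$, the public register is incomplete. Extending it lowers $E_6$.

For the graph, join all units of any two gates that can interact, and treat flags and witness bits likewise. A register unit then has at most 3 neighbors in its own gate, 8 among its arguments, 12 among its readers, 8 in adjacent positions, and 6 others. A witness bit has at most 17 neighbors. The flag $a_0$ has at most $\ell+5$, and the other flags have at most 6. □

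If we give up unimodality, the solver is not needed and the coupling can be made almost as small as the margin.

**Theorem 3.3.** *Let $d=\max(60,\ell+6)$ and $0<\beta\le1$. There is a machine with $K_0=O(|V|+|\mathbf v|)$ labels, degree at most $d$, weights in $[-2,2]$ and coupling at most $1+\beta$, with the following property. Whenever $\mathbf x$ has exactly one valid witness $\mathbf v^*$, a labeling $Y(\mathbf x,\mathbf v^*)$ satisfies the three conditions of Definition 2.2 with $T=\Omega(\beta K_0^{-7})$. The map $Y$ and the graph have the properties stated in Theorem 3.2.*

*Proof.* Keep only $\mathbf v$, the public register and $a_0$, and call these units $\mathbf y$. Let $E'=\Lambda^2E_1+\Lambda E_2+E_3$, with $\Lambda=O(K_0^2)$ chosen as before. By Lemma 3.1, a minimizer has $E_1=E_2=0$. Among such states, $E_3<0$ only at the state $\mathbf y^*$ that has witness $\mathbf v^*$, a complete register and $a_0=1$. So $\mathbf y^*$ is the unique minimizer.

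It is also the unique solution of the following clauses: no conflict occurs, each gate is occupied, the last gate claims output 1, $a_0=1$, and $C$ holds. Each unit occurs in at most 21 of these clauses.

Now pass to $\pm1$ variables. Add a twin $y_i'$ for each unit and a unit $h_J$ for each clause $J$. Put
$$F=(1+\tfrac\beta2)\sum_iy_iy_i'+\sum_J\big[h_J+\kappa(h_J-1)(2\chi_J-1)\big]-\kappa'E',$$
where $\kappa=\beta/(8d)$, and $\kappa'$ is $\kappa$ divided by the sum of the absolute coefficients of $E'$. The function $2\chi_J-1$ is affine with linear coefficients $\pm1$. So the coupling is at most $1+\beta/2+(d+1)\kappa\le1+\beta$, and all weights lie in $[-2,2]$. The flag has at most $\ell+6$ neighbors, $h_C$ has $\ell$, and every other unit has at most 50.

Let $Y(\mathbf x,\mathbf v)$ have the complete computation on $\mathbf v$, the flag on, equal twins and all $h_J=1$. The margin of $h_J$ is $h_J(1+\kappa(2\chi_J-1))$. The margin of $y_i'$ is $(1+\beta/2)y_iy_i'$. At $Y(\mathbf x,\mathbf v^*)$ these are at least 1, and the margin of $y_i$ is at least $1+\beta/2-\kappa\ge1$. Any other labeling has unequal twins, some $h_J=-1$, or a false clause, so its loss is at least $\kappa$.

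Finally, repairing a twin or raising an $h_J$ increases $F$ by at least 1. Once all are repaired, $F$ equals a constant minus $\kappa'E'$. Hence the conditions hold with $T=\kappa'=\Omega(\beta K_0^{-7})$. □

### 3.1 Relation to Other Circuit Embeddings

Symmetric networks with polynomial weights can simulate circuits from a prescribed initial state [Orponen, 1996]. Theorem 3.2 must work from every state and must leave no trace of the solver. Erasing intermediate work is an idea from reversible computation [Bennett, 1973]. Making answers publicly checkable but hard to produce is a classical device in learning theory [Kearns and Valiant, 1994]. Risteski and Vuong [2026] use a cryptographic embedding in Ising models to show that generating new samples is hard even when the weights are known. Here, by contrast, knowing the weights makes prediction easy.

## 4 Sample Complexity Bounds

The upper bound is an instance of the elimination algorithm of Valiant [1984]. A *view* is the restriction of $(\mathbf x,\mathbf y)$ to a label and its neighbors. If the graph is unknown, we use every restriction to a label and $d$ other variables. The *table learner* sets $S(\mathbf x,\mathbf y)$ to minus the number of views that never occur in the sample.

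**Theorem 4.1.** *On any task realized by a machine of degree at most $d$, where $d\ge9$, the table learner has error at most $K2^d/N$ if the graph is known, and at most $K^{d+1}/N$ if it is not.*

*Proof.* The margin $\mu_i$ is determined by the view at $i$ and its true neighbors. So a labeling whose views all occur in the sample has zero loss, and is therefore correct. An error thus requires an unseen view in the true labeling. A view of probability $p$ is both unseen and present in the test example with probability $p(1-p)^N\le1/(eN)$. The number of views is at most $K2^{d+1}$ in the first case, and at most $K\binom{2K}{d}2^{d+1}\le2K^{d+1}$ in the second. □

For the lower bounds we need to hide bits in the input. Encode circuits as $k$-bit strings $\psi$, allowing padding. Say that $u\in\{0,1\}^k$ *opens* $\psi$ if it is a satisfying assignment followed by zeros. Call $\psi$ a *commitment to $b$* if it has exactly one opening and that opening begins with $b$. The next lemma is a standard minimax argument in the style of Lipton and Young [1994] and Impagliazzo [1995].

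**Lemma 4.2.** *Suppose $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. For every $a$, there are infinitely many $k$ with distributions $\pi_0,\pi_1$, on commitments to 0 and to 1 respectively, that no circuit of size $k^a$ distinguishes with advantage greater than $k^{-a}$.*

*Proof.* Suppose this fails for all large $k$. By the minimax theorem, there is a distribution over circuits $D$ of size $k^a+1$ such that $\mathbb E D(\psi_1)-\mathbb E D(\psi_0)\ge k^{-a}$ for all commitments $\psi_1$ to 1 and $\psi_0$ to 0. By Hoeffding's inequality, some average of $O(k^{2a+1})$ of these circuits is within $k^{-a}/3$ of $\mathbb ED$ on all $2^k$ inputs. Thresholding this average computes the committed bit.

By renaming variables, we can then recover the whole solution of any uniquely satisfiable circuit. The reduction of Valiant and Vazirani [1986] adds random constraints that leave a satisfiable circuit with exactly one solution, with inverse polynomial probability. Repeating it, checking the recovered assignments and fixing the random bits gives polynomial-size circuits for SAT. □

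By *one-way functions* we mean functions secure against polynomial-size circuits. Their existence implies $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. It also gives a secret-key encryption scheme with $k$-bit keys and messages and error-free polynomial-time decryption [Goldreich *et al.*, 1986; Håstad *et al.*, 1999]. Under one random key, polynomial-size circuits distinguish the encryptions of two equally long lists of polynomially many messages with advantage only $k^{-\omega(1)}$.

We now define the tasks. Let $\mathcal A\subseteq\{0,1\}^m\setminus\{0\}$ have at least two elements. Suppose that each $\sigma\in\mathcal A$ has a clause $C_\sigma$ with $\ell$ literals that is false at $\sigma$ and true on the rest of $\mathcal A\cup\{0\}$. A task has $M$ blocks and a parameter $\eta\in[0,1]$. Its *secrets* are one key and, for each block, a *decoy* $\sigma\in\mathcal A$. Each block of each example is generated independently as follows.

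1. The *true string* is 0 with probability $1-\eta$, and is otherwise uniform in $\mathcal A\setminus\{\sigma\}$.
2. The input has two slots. A uniformly chosen slot receives independent commitments, drawn from $\pi_0$ and $\pi_1$, to the bits of the true string. The other slot receives commitments to the bits of $\sigma$.
3. The witness $\mathbf v$ consists of the position of the true slot and its $m$ openings. The label is $Y(\mathbf x,\mathbf v)$.
4. For the class $\mathcal U$ only, the input also contains encryptions of the position and of these openings.

The verifier checks that $\mathbf v$ opens the slot it names, so it accepts exactly two witnesses. The clause $C_\sigma$, applied to the first bits of the openings, rejects the witness for the decoy. The solver decrypts, with the key stored in the truth tables of constant gates. Thus Theorems 3.2 and 3.3 apply to every block.

For some constant $C_0$, a block has at most $mk^{C_0}$ labels and at most that many inputs. Pad it to exactly that many labels with isolated units of bias 1, and add the scores of the blocks. Then $K=Mmk^{C_0}$. For large $k$, the task lies in $\mathcal U$ or $\mathcal W_\beta$ respectively, and has degree at most $\max(60,\ell+6)$.

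**Lemma 4.3.** *Assume one-way functions in the case of $\mathcal U$, and $\mathrm{NP}\not\subseteq\mathrm{P/poly}$ in the case of $\mathcal W_\beta$. Fix integers $\nu,c\ge1$. For infinitely many $k$, the following holds for all $M,m\le k^\nu$, all $\mathcal A$ as above and all $N\ge1$. With $\eta=\min\{1,(|\mathcal A|-1)/(2N)\}$, every inference-free learner of size $K^c$ using $N$ examples has, for some choice of the secrets, accuracy at most*
$$e^{-M\eta/4}+K^{-c}.$$

*Proof.* Draw the secrets independently and uniformly, and then draw the sample and a test example $(\mathbf x,\mathbf y)$. It suffices to bound the average accuracy.

Call a block *fresh* if its true test string is nonzero and is not the true string of that block in any training example. Blocks are fresh independently, each with probability
$$\eta\Big(1-\frac{\eta}{|\mathcal A|-1}\Big)^N\ge\frac\eta2 .$$
So the number $\phi$ of fresh blocks satisfies
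$$\mathbb E\,2^{-\phi}\le(1-\eta/4)^M\le e^{-M\eta/4}.\tag{1}$$

A *candidate* is obtained by choosing any subset of the fresh blocks, replacing their witnesses by those of the other slot, and applying $Y$. There are $2^\phi$ candidates, one of which is $\mathbf y$. Draw $q=4K^c$ candidates independently and uniformly. Let $\mathcal E$ be the event that none of them is strictly preferred to $\mathbf y$ in O.P. 2.5. A correct prediction implies $\mathcal E$.

We change the experiment in two steps. First, replace every ciphertext, in the sample and in the test input, by an encryption of zero. Second, replace the decoy slot of every block of every *training* example by commitments to the zero string.

Neither step changes $\Pr(\mathcal E)$ by much. For the first, fix all randomness except the key and the encryption coins. The event $\mathcal E$ is then computed from the ciphertexts by a circuit of size polynomial in $k$. This circuit has the commitments and the necessary openings built in. It computes labelings using $Y$, which needs no secrets, and evaluates $S$ at $q+1$ points. Hence $\Pr(\mathcal E)$ changes by at most $K^{-c}/4$ for large $k$.

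For the second step, replace the at most $NMm$ affected commitments one at a time. The opening of the commitment being replaced is used nowhere in the experiment. After all other randomness is fixed, $\mathcal E$ is therefore computed from that commitment by a polynomial-size circuit, as above. Since $N\le K^c$, we can choose $a$, depending only on $\nu$ and $c$, so that $k^a$ exceeds both this size and $4NMmK^c$. For the values of $k$ given by Lemma 4.2, the total change is at most $K^{-c}/4$.

In the changed experiment, condition on the sample, the learner's random bits and the test input. These determine $S$, and they determine the two strings and all openings in each test block. A decoy is nonzero and never occurs as a true string of its block. So if one of the two strings is zero or occurred in training, it is the true string and the block is not fresh.

Every other block is fresh, and either of its two strings could be the decoy. The two explanations are equally likely. Indeed, they have the same prior. The sample now depends on the decoy only through its true strings. Under both explanations, each true string in the sample and test has probability $1-\eta$ if it is zero, and $\eta/(|\mathcal A|-1)$ otherwise.

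The blocks are independent apart from the ciphertexts, which are now independent of everything else. So $\mathbf y$ is conditionally uniform on a fixed set of $n=2^\phi$ candidates. Ranking them by preference, the conditional probability of $\mathcal E$ is
$$\frac1n\sum_{r=1}^n\Big(\frac rn\Big)^q\le\frac1n+\frac1{q+1}.$$
Combining this with (1) and the two changes proves the lemma. □

We can now prove the main result.

**Theorem 4.4.** *Let $\mathcal C=\mathcal U$ and assume that one-way functions exist, or let $\mathcal C=\mathcal W_\beta$ and assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$.*

*(a) (Known graph.) For every $0<\delta<1$ there is $\delta_0>0$ such that, for every $c$, infinitely many $K$ have the following property. For each $60\le d\le K^{\delta_0}$ there is a graph of degree at most $d$ such that every inference-free learner of size $K^c$ using $N$ examples has accuracy at most*
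$$\exp\!\big(-K^{1-\delta}\min\{1,\,2^d/N\}\big)+K^{-c}$$
*on some task of $\mathcal C$ on that graph.*

*(b) (Unknown graph.) For every fixed $d\ge60$ and every $c$, there are infinitely many $K$ such that every inference-free learner of size $K^c$ using $N\le K^{d-7}$ examples has accuracy at most $K^{-c}$ on some task of $\mathcal C$ of degree at most $d$.*

*Proof.* In both parts take $\ell=d-6$ and $K=k^{\nu+1+C_0}$.

(a) Let $m=k$ and $M=k^\nu$. Let $\mathcal A$ be the set of nonzero strings supported on the first $\ell$ coordinates. The clause $C_\sigma$ says that the string differs from $\sigma$ in one of these coordinates. Only its signs depend on $\sigma$, so the graph is independent of the secrets. Since $|\mathcal A|-1\ge2^{d-7}$, we have $\eta\ge2^{-8}\min\{1,2^d/N\}$. Choose $\nu$ so that $M\ge2^{10}K^{1-\delta}$ for large $k$, and set $\delta_0=1/(\nu+1+C_0)$. Lemma 4.3 gives the claim.

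(b) Let $m=k^\nu$ and $M=k$. Let $\mathcal A$ be the set of strings of Hamming weight $\ell$. The clause $C_\sigma$ says that the string is 0 at some coordinate where $\sigma$ is 1. Choose $\nu$ with $\nu(d-6)>(\nu+1+C_0)(d-7)$. Then $|\mathcal A|=\binom m\ell\ge2K^{d-7}+1$ for large $k$, so $\eta=1$. Lemma 4.3, with a larger exponent in place of $c$, bounds the accuracy by $e^{-k/4}+K^{-c-1}\le K^{-c}$. □

For $K^{-c}\le\epsilon\le1/4$, part (a) shows that error $\epsilon$ requires
$$N\ \ge\ \frac{K^{1-\delta}\,2^d}{4\epsilon}.$$
This matches Theorem 4.1 within a factor of $4K^\delta$. Part (b) places the sample complexity for an unknown graph between $K^{d-7}$ and $O(K^{d+1})$, however large a polynomial running time we allow.

The assumption for $\mathcal W_\beta$ is necessary: if $\mathrm{NP}\subseteq\mathrm{P/poly}$, the perceptron with exact inference is itself a learner of polynomial size. By Section 2.1, the coupling bound $1+\beta$ cannot be replaced by any number below 1.

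Theorem 4.4 does not contradict the bound of Miao and Rao, whose threshold belongs to the *learned* weights. It shows that a positive threshold for the target does not let any efficient method obtain one from few examples.

The table learner still needs inference at test time. The next theorem shows that this is unavoidable, even though greedy search suffices for the target.

**Theorem 4.5.** *Assume that one-way functions exist. For every $c$ and infinitely many $K$, there is a graph of degree at most 60 with the following property. Every circuit of size $K^c$ that maps a sample, random bits and an input directly to a labeling has accuracy at most $K^{-c}$ on some task of $\mathcal U$ on that graph.*

*Proof.* Use the tasks of Theorem 4.4(a) with $d=60$, $M=1$, $\eta=0$ and random secrets. Replacing all ciphertexts by encryptions of zero changes the average accuracy by $k^{-\omega(1)}$.

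A correct prediction contains the opening of the first commitment in the true test slot, which is drawn from $\pi_0$. Put a challenge commitment in that place and run the predictor. Accept if the prediction opens the challenge with first bit 0. This test never accepts a commitment to 1, and it accepts a draw from $\pi_0$ with probability at least the accuracy. After its other randomness is fixed, it is a circuit of polynomial size. Lemma 4.2, with $a$ large enough, bounds the original average accuracy by $k^{-a}+k^{-\omega(1)}\le K^{-c}$. □

A feedforward threshold network whose units are all observed can be learned one unit at a time. Theorem 4.5 therefore separates undirected machines from the directed machines that Miao and Rao suggest as a remedy for slow inference.

## 5 Inference-Free Training with Hidden Variables

We now allow the test-time problem to maximize over hidden units as well as labels. Adding $O(\log K)$ of them does not evade Theorem 4.4, since a circuit can enumerate their values. Polynomially many do evade it.

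Let $f(\mathbf x,\mathbf y)$ be the vector of clique features, with $\|f\|_2\le B$, and let $\Delta$ be the Hamming distance. The structured hinge loss and the SSVM objective are
$$\mathcal H(\mathbf w;\mathbf x,\mathbf y)=\max_{\mathbf z}\big[\Delta(\mathbf y,\mathbf z)+\mathbf w\cdot f(\mathbf x,\mathbf z)-\mathbf w\cdot f(\mathbf x,\mathbf y)\big],$$
$$\mathcal P(\mathbf w)=\frac\lambda2\|\mathbf w\|^2+\frac1N\sum_{j=1}^N\mathcal H(\mathbf w;\mathbf x_j,\mathbf y_j).$$
Let $\hat{\mathbf w}$ minimize $\mathcal P$. List each training example $N$ times, giving pairs $(\mathbf x_j,\mathbf y_j)$ for $j\le R=N^2$. Attach a hidden vector $\mathbf z_j\in\{-1,1\}^K$ to each pair, and define
$$\mathbf w(\mathbf z)=\frac1{\lambda R}\sum_{j=1}^R\big(f(\mathbf x_j,\mathbf y_j)-f(\mathbf x_j,\mathbf z_j)\big),\qquad Q(\mathbf z)=\sum_{j=1}^R\Delta(\mathbf y_j,\mathbf z_j)-\frac{\lambda R}2\|\mathbf w(\mathbf z)\|^2 .$$

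**Optimization Problem 5.1.**
$$(\hat{\mathbf y},\hat{\mathbf z})=\arg\max_{\mathbf y,\mathbf z}\ \ Q(\mathbf z)+\mathbf w(\mathbf z)\cdot f(\mathbf x,\mathbf y).$$

For pairwise features this objective is a polynomial of degree at most four. It is thus a Boltzmann machine with cliques of size four, as allowed in Miao and Rao's definition. Its weights are explicit sums over the sample.

**Lemma 5.2.** *Let $Q^*=\max_{\mathbf z} Q(\mathbf z)$. For all $\mathbf x$ and $\mathbf y$,*
$$\Big|\max_{\mathbf z}\big[Q(\mathbf z)+\mathbf w(\mathbf z)\cdot f(\mathbf x,\mathbf y)\big]-Q^*-\hat{\mathbf w}\cdot f(\mathbf x,\mathbf y)\Big|\le\frac{2B^2}{\lambda N}.$$

*Proof.* Evaluating the $j$-th hinge at $\mathbf z_j$ gives, for every $\mathbf z$,
$$R\,\mathcal P(\hat{\mathbf w})\ \ge\ Q(\mathbf z)+\frac{\lambda R}2\|\hat{\mathbf w}-\mathbf w(\mathbf z)\|^2.\tag{2}$$
Let $\mathbf z^*$ maximize $Q$, and put $\mathbf w^*=\mathbf w(\mathbf z^*)$. Replacing $\mathbf z_j^*$ by any $\zeta$ moves $\mathbf w(\mathbf z)$ by at most $2B/(\lambda R)$ and cannot increase $Q$. Expanding the square gives
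$$\Delta(\mathbf y_j,\zeta)+\mathbf w^*\!\cdot f(\mathbf x_j,\zeta)\ \le\ \Delta(\mathbf y_j,\mathbf z_j^*)+\mathbf w^*\!\cdot f(\mathbf x_j,\mathbf z_j^*)+\frac{2B^2}{\lambda R}.$$
Maximizing over $\zeta$ and summing over $j$, we obtain $R\,\mathcal P(\hat{\mathbf w})\le R\,\mathcal P(\mathbf w^*)\le Q^*+2B^2/\lambda$.

Write $\rho=\|\mathbf w(\mathbf z)-\hat{\mathbf w}\|$ and $r=2B/(\lambda N)$. Together with (2), the last inequality yields
$$Q(\mathbf z)\le Q^*-\frac{\lambda R}2(\rho^2-r^2).\tag{3}$$
In particular $\rho\le r$ at $\mathbf z^*$, so the expression in the lemma is at least $-Br$.

For the upper bound, it suffices to show that $Q(\mathbf z)-Q^*+B\rho\le Br$ for all $\mathbf z$. This is immediate if $\rho\le r$. If $\rho>r$, then (3) gives $Q^*-Q(\mathbf z)\ge\lambda Rr(\rho-r)\ge B(\rho-r)$. □

**Theorem 5.3.** *Let $\Gamma>0$ and $\lambda=6B/(\Gamma\sqrt N)$. For every task, realizable or not, the prediction of O.P. 5.1 satisfies*
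$$\Pr(\hat{\mathbf y}\ne\mathbf y)\ \le\ \mathbb E\,\Delta(\mathbf y,\hat{\mathbf y})\ \le\ \min_{\|\mathbf w\|\le\Gamma}\mathbb E\,\mathcal H(\mathbf w;\mathbf x,\mathbf y)+\frac{7B\Gamma}{\sqrt N}.$$

*Proof.* By Lemma 5.2, $\hat{\mathbf w}\cdot f(\mathbf x,\hat{\mathbf y})\ge\hat{\mathbf w}\cdot f(\mathbf x,\mathbf y)-4B^2/(\lambda N)$. Hence
$$\Delta(\mathbf y,\hat{\mathbf y})\le\mathcal H(\hat{\mathbf w};\mathbf x,\mathbf y)+\frac{4B^2}{\lambda N}.$$
For a convex loss with Lipschitz constant $\rho_0$, the regularized empirical minimizer has expected risk at most that of any $\mathbf w$ plus $\frac\lambda2\|\mathbf w\|^2+4\rho_0^2/(\lambda N)$ [Shalev-Shwartz and Ben-David, 2014, Corollary 13.8]. Here $\rho_0=2B$. The total excess is therefore at most $\lambda\Gamma^2/2+20B^2/(\lambda N)\le7B\Gamma/\sqrt N$. □

If $\mathbf w$ realizes a task with threshold $T$, then $K\mathbf w/T$ has zero structured hinge loss. Using all pairwise features, O.P. 5.1 thus learns $\mathcal U$ and $\mathcal W_\beta$ from $K^{O(1)}/\epsilon^2$ examples, whatever the degree and without knowing the graph.

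The function $Q$ is a discretized SSVM dual. The small duality gap is in the spirit of Aubin and Ekeland [1976], and the block step resembles that of Lacoste-Julien *et al.* [2013]. It is known that many inference calls can be merged into one by using exponentially large weights [Krentel, 1988]. Here polynomial weights suffice. The construction does not make inference faster: it moves all of the work into one larger maximization.

## 6 Conclusions and Future Work

We have determined the cost, in data, of removing inference from training. Table 1 summarizes the results for unimodal machines. Once the couplings may exceed the margin, no efficient method improves substantially on a lookup table in the worst case, unless it adds hidden variables.

Table 1: Examples needed for small constant error on tasks of $\mathcal U$ of degree $d\ge60$, assuming one-way functions. In the last column $d$ is fixed.

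| Training | Prediction | Known graph | Unknown graph |
|---|---|---|---|
| unlimited | exact | $O(Kd\log K)$ | $O(Kd\log K)$ |
| efficient | exact, with hidden units | $K^{O(1)}$ | $K^{O(1)}$ |
| efficient | exact, labels only | $K^{1-o(1)}2^d$ | $K^{d\pm O(1)}$ |
| efficient | efficient | not learnable | not learnable |

Our lower bounds concern exact-match error, as do the bounds of Miao and Rao. They use specially constructed input distributions, and unimodality is required only on the support of those distributions. Whether the same rates hold for the Hamming loss is open. It is also open how many hidden units are needed: $O(\log K)$ are too few, and $N^2K$ are enough.

## References

[Aubin and Ekeland, 1976] J.-P. Aubin and I. Ekeland. Estimates of the duality gap in nonconvex optimization. *Mathematics of Operations Research*, 1976.

[Bennett, 1973] C. H. Bennett. Logical reversibility of computation. *IBM Journal of Research and Development*, 1973.

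[Besag, 1975] J. Besag. Statistical analysis of non-lattice data. *The Statistician*, 1975.

[Blanc *et al.*, 2025] G. Blanc, C. Koch, C. Strassle, and L.-Y. Tan. Computational-statistical tradeoffs from NP-hardness. In *FOCS*, 2025.

[Collins, 2002] M. Collins. Discriminative training methods for hidden Markov models. In *EMNLP*, 2002.

[Daniely *et al.*, 2013] A. Daniely, N. Linial, and S. Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. In *NIPS*, 2013.

[Decatur *et al.*, 1999] S. Decatur, O. Goldreich, and D. Ron. Computational sample complexity. *SIAM Journal on Computing*, 1999.

[Goldreich *et al.*, 1986] O. Goldreich, S. Goldwasser, and S. Micali. How to construct random functions. *Journal of the ACM*, 1986.

[Håstad *et al.*, 1999] J. Håstad, R. Impagliazzo, L. Levin, and M. Luby. A pseudorandom generator from any one-way function. *SIAM Journal on Computing*, 1999.

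[Hinton and Sejnowski, 1983] G. E. Hinton and T. J. Sejnowski. Optimal perceptual inference. In *CVPR*, 1983.

[Impagliazzo, 1995] R. Impagliazzo. Hard-core distributions for somewhat hard problems. In *FOCS*, 1995.

[Kearns and Valiant, 1994] M. Kearns and L. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. *Journal of the ACM*, 1994.

[Krentel, 1988] M. Krentel. The complexity of optimization problems. *Journal of Computer and System Sciences*, 1988.

[Kulesza and Pereira, 2007] A. Kulesza and F. Pereira. Structured learning with approximate inference. In *NIPS*, 2007.

[Lacoste-Julien *et al.*, 2013] S. Lacoste-Julien, M. Jaggi, M. Schmidt, and P. Pletscher. Block-coordinate Frank-Wolfe optimization for structural SVMs. In *ICML*, 2013.

[Lipton and Young, 1994] R. Lipton and N. Young. Simple strategies for large zero-sum games with applications to complexity theory. In *STOC*, 1994.

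[Miao and Rao, 2009] X. Miao and R. P. N. Rao. Large margin Boltzmann machines. In *IJCAI*, 2009.

[Orponen, 1996] P. Orponen. The computational power of discrete Hopfield nets with hidden units. *Neural Computation*, 1996.

[Risteski and Vuong, 2026] A. Risteski and T.-D. Vuong. A computational phase transition for learning-to-sample from Ising models. arXiv:2605.24752, 2026.

[Schapire, 1990] R. Schapire. The strength of weak learnability. *Machine Learning*, 1990.

[Shalev-Shwartz and Ben-David, 2014] S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

[Sontag *et al.*, 2010] D. Sontag, O. Meshi, T. Jaakkola, and A. Globerson. More data means less inference: A pseudo-max approach to structured learning. In *NIPS*, 2010.

[Sutton and McCallum, 2005] C. Sutton and A. McCallum. Piecewise training for undirected models. In *UAI*, 2005.

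[Taskar *et al.*, 2004] B. Taskar, C. Guestrin, and D. Koller. Max-margin Markov networks. In *Advances in Neural Information Processing Systems 16*, 2004.

[Tsochantaridis *et al.*, 2004] I. Tsochantaridis, T. Hofmann, T. Joachims, and Y. Altun. Support vector machine learning for interdependent and structured output spaces. In *ICML*, 2004.

[Valiant, 1984] L. Valiant. A theory of the learnable. *Communications of the ACM*, 1984.

[Valiant and Vazirani, 1986] L. Valiant and V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 1986.
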